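# Rounding the Timing and Resource Constraints Together in the ILP Approach to the Scheduling Problem

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Chaudhuri, Walker and Mitchell proved that the time-indexed scheduling polytope is integral when its resource constraints are dropped and, for uni-cycle operations, when its timing constraints are dropped. We prove a rounding theorem that keeps both kinds of constraints, allows minimum and maximum delays, and contains both integrality theorems as special cases. For acyclic graphs of uni-cycle operations with $T$ control steps and $K$ unit types, it implies that every fractional schedule dominates $1-\varepsilon$ times a convex combination of schedules that meet all timing constraints and use $O(\sqrt{KT/\varepsilon})$ times the given numbers of units. For fixed $K$ and $\varepsilon$, our factor is asymptotically within 2 of the best possible. For one type, uni-cycle operations, positive delays and square $T$, the integrality gap of time-constrained scheduling is exactly $\sqrt T$, and a list scheduler achieves this ratio. Assuming the Small-Set Expansion Hypothesis, achieving a smaller ratio is NP-hard. Without that hypothesis, every constant ratio is NP-hard when $T$ is part of the input.**

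## I. Introduction

A scheduler assigns the operations of a control/data flow graph (cdfg) to control steps, subject to delays between operations and to limits on the functional units (FUs). In *time-constrained* scheduling (TCS), the number $T$ of steps is given and the cost of the FUs is minimized. In *time- and resource-constrained* scheduling (TRCS), both are given and a cost of the start times is minimized. Exact methods for these problems rely on an integer linear program (ILP), and their efficiency depends on how well its LP-relaxation describes the true schedules. This paper determines how well it does so in the worst case.

### A. Background

The time-indexed ILP has assignment, timing and resource constraints. The main theorem of Chaudhuri, Walker and Mitchell [1, Corollary 4] is that the assignment and timing constraints define an integral polytope. They also prove that the assignment and resource constraints define an integral polytope, for uni-cycle operations and fixed integer numbers of FUs [1, Proposition 5].

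The polytope that a solver works with is the intersection of these two, and it can have fractional vertices. The question of how close this intersection is to its integer hull is raised in [1], but no bound is given there.

### B. Previous Work

The timing theorem has several independent proofs. Möhring, Schulz, Stork and Uetz survey them in [2], and use minimum cuts to compute Lagrangian bounds in [3]. The theorem extends to submodular constraints on lattices [4]. These integrality results do not cover resource constraints.

In project scheduling, TCS is known as the resource investment problem [5]. We know of no earlier guarantee for it, under general precedence constraints, that improves on the trivial factor $T$. Much more is known when the number of steps is minimized instead. List scheduling then has ratio 2 [6]. Matching hardness was obtained under complexity hypotheses in [7], [8], and recently as NP-hardness by Jansen and Ohnesorge [9]. Unit jobs on a fixed number of machines can be scheduled optimally in polynomial time [10], [11].

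We use several known techniques:

- Rounding with a common threshold is standard [12], and operation-dependent thresholds appear in [13].
- Lemma 2 is the iterated rounding argument of Beck and Fiala [14], in the one-sided form of Király, Lau and Singh [15].
- Section VI uses the hypergraph coloring theorem of Guruswami and Lee [16], which Guruswami, Ren and Tang [17] applied to a different scheduling problem. It also uses the layered graphs of [8].

### C. Motivation and Outline of the Paper

The usual proof of the timing theorem moves all operations together, and so gives no useful control over the FUs of the resulting schedules. We give each level of the cdfg its own range of thresholds. This leaves enough freedom to balance the FUs, and it changes the fractional solution only slightly.

Sections II and III fix the model. Section IV proves the main result, Theorem 1, and shows that it is nearly sharp. Section V applies it to TRCS, and finds the exact gap for TCS with one type, uni-cycle operations, positive delays and square $T$. Section VI shows that, under the Small-Set Expansion Hypothesis, no polynomial-time tightening reduces this gap.

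## II. Preliminaries

The control steps are $1,\dots,T$. Each operation $i\in I$ has an interval $S_i$ of allowed starting steps. Each arc $(i,j)$ has an integer delay $d_{ij}$ of either sign, and the cdfg may have cycles. A *schedule* is a map $t$ with $t(i)\in S_i$ and $t(j)\ge t(i)+d_{ij}$ for every arc. Thus a schedule always meets the timing constraints.

There are $K$ types of FU. If operation $i$ starts in step $s$, it occupies $r_{ik}(u-s)\ge0$ units of type $k$ in step $u$. All occupation takes place in steps $1,\dots,T$. The *work* of $i$ on type $k$ is $w_{ik}=\sum_j r_{ik}(j)$. For $B\subseteq I$, put $w_k(B)=\sum_{i\in B}w_{ik}$. We assume that the total work is positive.

An operation is *uni-cycle* if it occupies one unit of one type, in its starting step only. This includes operations on fully pipelined units.

We identify a schedule with its incidence vector $(x_{i,s})$. The set of all schedules is $\mathcal N$. For a positive vector $m$, the set of schedules that use at most $m_k$ units of each type $k$ in every step is $\mathcal Q_m$. Their convex hulls are $P_I(\mathcal N)$ and $P_I(\mathcal Q_m)$.

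## III. The ILP Constraints

Let $x\ge0$, with $x_{i,s}=0$ for $s\notin S_i$, and write $F_i(s)=\sum_{s'\le s}x_{i,s'}$. The constraints are

$$\sum_s x_{i,s}=1\qquad\text{for all } i,\tag{A}$$

$$F_j(s)\le F_i(s-d_{ij})\qquad\text{for all arcs }(i,j)\text{ and integers }s,\tag{T}$$

$$\ell_{k,u}(x):=\sum_{i,s}r_{ik}(u-s)\,x_{i,s}\le m_k\qquad\text{for all }k,u.\tag{R}$$

Given (A), the inequalities (T) are the clique constraints of [1]. When the $S_i$ come from as-soon-as-possible and as-late-as-possible schedules, the values of $s$ omitted in [1] give trivial inequalities.

Let $P_F(\mathcal N)$ be defined by (A) and (T), and let $P_F(\mathcal Q_m)$ be defined by all three families. The main theorem of [1] states that $P_F(\mathcal N)=P_I(\mathcal N)$.

If $P_F(\mathcal Q_m)$ is nonempty, summing (R) over $u$ gives

$$W:=\sum_k \frac{w_k(I)}{m_k}\le KT.\tag{1}$$

## IV. The Structure of the Constraints

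We prove one lemma for the timing constraints and one for the resource constraints, and then combine them.

### A. The Assignment and the Timing Constraints

For $x\in P_F(\mathcal N)$ and $\theta\in(0,1]$, define

$$t_i(\theta)=\min\{s\mid F_i(s)\ge\theta\}.$$

Then $t_i(\theta)=s$ exactly when $\theta\in(F_i(s-1),F_i(s)]$. This interval has length $x_{i,s}$.

*Lemma 1:* If $(i,j)$ is an arc and $\theta\le\theta'$, then $t_j(\theta')\ge t_i(\theta)+d_{ij}$.

*Proof:* Let $s=t_j(\theta')$. By (T), $F_i(s-d_{ij})\ge F_j(s)\ge\theta'\ge\theta$. Hence $t_i(\theta)\le s-d_{ij}$. □

### B. The Assignment and the Resource Constraints

Consider a finite set of *choices* $\sigma$, partitioned into classes. Let $Z$ be the polytope of vectors $z\ge0$ that sum to 1 on each class. An integer point of $Z$ selects one choice from each class.

*Lemma 2:* Let $A=(a_{e\sigma})$ be a nonnegative matrix whose column sums are at most 1. Every $z^0\in Z$ is a convex combination of integer points $z'\in Z$ that satisfy $(Az')_e<(Az^0)_e+1$ in every row $e$.

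*Proof:* By separation, it suffices to find, for any cost vector $c$, one such point with $cz'\le cz^0$.

Start with $z=z^0$, and let the set $E$ of *active* rows contain every row. In each round, replace $z$ by a minimum-cost vertex of

$$\{z'\in Z\mid \operatorname{supp}z'\subseteq\operatorname{supp}z;\ (Az')_e\le(Az^0)_e\text{ for }e\in E\}.$$

The cost never increases. If $z$ is integral, stop.

Otherwise let $\Phi$ be the set of fractional coordinates, and let $f\ge1$ be the number of classes that meet $\Phi$. Put

$$D_e=\sum_{\sigma\in\Phi}a_{e\sigma}(1-z_\sigma).$$

An integer point $z'\in Z$ supported within $\operatorname{supp}z$ agrees with $z$ outside $\Phi$. It therefore satisfies $(Az')_e\le(Az)_e+D_e$. If an active row has $D_e<1$, we delete it from $E$ and start another round. The final point will satisfy the required inequality in that row.

Such a row always exists. Otherwise

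$$|E|\le\sum_{e\in E}D_e\le\sum_{\sigma\in\Phi}(1-z_\sigma)=|\Phi|-f.\tag{2}$$

Since $z$ is a vertex, the active rows and the $f$ class equations, restricted to $\Phi$, have rank $|\Phi|$. So equality holds throughout (2), and these rows are linearly independent. But equality forces $\sum_{e\in E}a_{e\sigma}=1$ for every $\sigma\in\Phi$. Then the active rows and the class equations have the same sum on $\Phi$, a contradiction.

Every round either stops or deletes a row, so the procedure terminates. □

### C. The Assignment, Timing, and Resource Constraints

*Definition 1:* A *layering of height $h$* is a partition of $I$ into *blocks*, each with a level in $\{1,\dots,h\}$, such that every arc between different blocks goes to a strictly higher level. A positive vector $(b_k)$ is an *allowance* for the layering if $\sum_k w_k(B)/b_k\le1$ for every block $B$.

For uni-cycle operations and blocks of at most $b$ operations, $b_k=b$ is an allowance.

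*Theorem 1:* Let $x\in P_F(\mathcal Q_m)$. Take any layering of height $h$ with allowance $(b_k)$, and any integer $N\ge h$. Then there is a convex combination $y$ of schedules such that

$$\Big(1-\frac{h-1}{N}\Big)\,y\le x,$$

and each of these schedules uses fewer than $Nm_k+b_k$ units of every type $k$ in every step.

*Proof:* Divide $(0,1]$ into the cells $J_q=((q-1)/N,\,q/N]$ for $q=1,\dots,N$. Fix a shift $p\in\{0,\dots,N-h\}$.

A *choice* for a block $B$ of level $g$ is a tuple $\sigma=(t_i(\theta))_{i\in B}$ with $\theta\in J_{p+g}$. Any selection of one choice per block is a schedule. Indeed, the threshold is constant along an arc inside a block and increases along an arc between blocks, so Lemma 1 applies.

Let $z^0_\sigma$ be the probability of $\sigma$ when $\theta$ is uniform on $J_{p+g}$. The corresponding fractional schedule $x^p$ is given, for $i$ of level $g$, by

$$x^p_{i,s}=N\cdot\operatorname{length}\big(J_{p+g}\cap(F_i(s-1),F_i(s)]\big).$$

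For fixed $i$, different shifts use disjoint cells. Hence

$$\sum_{p=0}^{N-h}x^p\le Nx.\tag{3}$$

In particular $x^p\le Nx$, and so $\ell_{k,u}(x^p)\le Nm_k$.

Form a matrix with one row for each pair $(k,u)$. Its entry in column $\sigma$ is the number of type-$k$ units that $\sigma$ occupies in step $u$, divided by $b_k$. By Definition 1, its column sums are at most 1. Lemma 2 now expresses $x^p$ as a convex combination of schedules that use fewer than $Nm_k+b_k$ units of each type.

Let $y$ be the average of the $N-h+1$ vectors $x^p$. By (3), $(N-h+1)\,y\le Nx$. □

When $h=1$, the conclusion is $y\le x$. Both vectors satisfy (A), so $y=x$. Taking $h=N=1$ gives three exact statements.

1. With a single block and sufficiently large $m$, we obtain $P_F(\mathcal N)=P_I(\mathcal N)$. This is the main theorem of [1].
2. With no arcs, uni-cycle operations, singleton blocks and integer $m$, we obtain $P_F(\mathcal Q_m)=P_I(\mathcal Q_m)$. This is [1, Proposition 5].
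3. More generally, suppose that the operations are uni-cycle, $m$ is integral, and every connected component of the cdfg has at most $b$ operations. Then every $x\in P_F(\mathcal Q_m)$ is a convex combination of schedules that use at most $m_k+b-1$ units of each type.

An arbitrary cdfg has a useful layering of larger height. Define

$$\kappa=\max_C\sum_k \frac{w_k(C)}{m_k},$$

where $C$ ranges over the strongly connected components. For an acyclic cdfg of uni-cycle operations with all $m_k\ge1$, we have $\kappa\le1$.

*Theorem 2:* Let $x\in P_F(\mathcal Q_m)$ and $0<\varepsilon<1$, and put

$$\rho=2\sqrt{W/\varepsilon}+\kappa+1\ \le\ 2\sqrt{KT/\varepsilon}+\kappa+1.$$

Then there is $y\in P_I(\mathcal Q_{\rho m})$ with $(1-\varepsilon)y\le x$.

*Proof:* Take $N=\lceil\sqrt{W/\varepsilon}\,\rceil$ and $h=1+\lfloor\varepsilon N\rfloor$. Then $h\le N$, $(h-1)/N\le\varepsilon$, and $W/h<\sqrt{W/\varepsilon}$.

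List the strongly connected components in topological order, giving $C$ the weight $\sum_k w_k(C)/m_k$. If the components before $C$ have total weight $W'$, place $C$ in block number $\min\{h,\,1+\lfloor hW'/W\rfloor\}$. Use the block number as the level.

Each block has weight at most $W/h+\kappa$. Hence $b_k=(W/h+\kappa)m_k$ is an allowance. Theorem 1 applies, and $N+W/h+\kappa\le\rho$. □

### D. Sharpness of the Bounds

First consider $b$ uni-cycle operations of one type that are constrained to start together, with $T=b$. The uniform fractional schedule uses one unit, while every schedule uses $b$. So the term $b-1$ in statement 3 is exact, and a term of order $\kappa$ is necessary in Theorem 2. The next example deals with the remaining terms.

*Proposition 1:* Let $K,R,m\ge1$ and $L\ge2$ be integers, and put $h=KR$ and $T=R(L+K-1)$. There is an instance with uni-cycle operations, positive delays, $m$ units of each of $K$ types, and a layering of height $h$ into singletons. It has a point $x\in P_F(\mathcal Q_m)$ for which the following hold.

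(i) If $h\ge L$, every schedule uses $Lm$ units of some type.

(ii) Let $y$ be a convex combination of schedules that use fewer than $Lm$ units of every type. If $(1-\varepsilon)y\le x$, then $\varepsilon\ge(h-1)/L$.

*Proof:* For $1\le r\le R$ and $1\le k\le K$, let $g=(r-1)K+k$ and $e_g=(r-1)(L+K-1)+k$. Group $H_g$ consists of $Lm$ operations of type $k$. Join every operation of $H_g$ to every operation of $H_{g+1}$ by an arc of delay $e_{g+1}-e_g$.

The schedule interval of $H_g$ is then $\{e_g,\dots,e_g+L-1\}$. Groups of the same type have disjoint intervals. So the point $x$ that is uniform on each interval satisfies (A), (T) and (R).

For $i\in H_g$, call $t(i)-e_g\in\{0,\dots,L-1\}$ the *offset* of $i$. The timing constraints say that offsets do not decrease along arcs.

Suppose a schedule uses fewer than $Lm$ units of every type. Then each group has at least two different offsets. By induction, every offset in $H_g$ is at least $g-1$, and some offset in $H_g$ is at least $g$. Taking $g=h$ gives $h\le L-1$, which proves (i).

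For (ii), fix $i\in H_h$. The offsets from $h-1$ upward have mass 1 under $y$, and mass $(L-h+1)/L$ under $x$. Hence $1-\varepsilon\le(L-h+1)/L$. □

The proposition has three consequences.

- Take $K=1$, $h\ge2$, $N\ge\max\{h,3\}$ and $L=N-1$. Theorem 1 gives schedules with at most $Nm$ units, and (ii) shows that $(N-1)m$ units are necessary.
- Fix $K$ and $\varepsilon$, let $R\to\infty$, and let $L$ be the largest integer below $(h-1)/\varepsilon$. Then Theorem 2 cannot hold with a factor below $L=(1-o(1))\sqrt{KT/\varepsilon}$.
- Take $K=1$ and $R=2$. Then an exact decomposition of $x$ requires $Tm/2$ units. So a positive $\varepsilon$ is needed for any factor that is sublinear in $T$.

## V. Using the Constraints in an ILP Formulation

### A. Time- and Resource-Constrained Scheduling

*Corollary 1:* Let $c\ge0$ and $0<\varepsilon<1$, and suppose that $z_{LP}=\min\{cx\mid x\in P_F(\mathcal Q_m)\}$ is finite. With $\rho$ as in Theorem 2, a schedule in $\mathcal Q_{\rho m}$ of cost at most $z_{LP}/(1-\varepsilon)$ can be found in time polynomial in the input size, $T$ and $1/\varepsilon$.

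*Proof:* Apply the construction of Theorem 2 to an optimal $x$. A block $B$ has at most $|B|T$ choices, because each $t_i(\theta)$ is monotone in $\theta$. For each shift $p$, the procedure of Lemma 2 finds a schedule of cost at most $cx^p$. The cheapest of these costs at most $cy\le cx/(1-\varepsilon)$. □

By [1, Proposition 6], in the uni-cycle case this also bounds the quality of the two Lagrangian relaxations considered there.

### B. Time-Constrained Scheduling

For ordinary data dependencies, and with no cost on the start times, a list scheduler gives the best constant.

*Theorem 3:* Suppose that all operations are uni-cycle and all delays are at least 1. From any $x\in P_F(\mathcal Q_m)$ one can compute in polynomial time a schedule that uses at most

$$M_k=\lceil\sqrt W\,m_k\rceil\le\lceil\sqrt{KT}\,m_k\rceil$$

units of each type $k$.

*Proof:* Put $\varphi_0=0$, and do the following for $s=1,\dots,T$.

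1. Call an unscheduled operation $i$ a *candidate* if $F_i(s)>\varphi_{s-1}$.
2. For each type $k$, start the $M_k$ candidates with the largest $F_i(s)$, or all candidates if there are fewer.
3. Let $\varphi_s$ be the maximum of $\varphi_{s-1}$ and the values $F_i(s)$ of the operations still unscheduled.

An operation that is unscheduled after step $s$ has $F_i(s)\le\varphi_s$. Therefore every candidate at step $s$ satisfies

$$x_{i,s}\ge F_i(s)-\varphi_{s-1}>0,\tag{4}$$

and in particular $s\in S_i$.

Suppose that $j$ starts at step $s$ and that $(i,j)$ is an arc. Then $F_i(s-d_{ij})\ge F_j(s)>\varphi_{s-1}\ge0$. Hence $s-d_{ij}\ge1$ and $F_i(s-d_{ij})>\varphi_{s-d_{ij}}$. So $i$ was started by step $s-d_{ij}$, as required.

It remains to show that every operation is started. Suppose $\varphi_s>\varphi_{s-1}$. Some candidate, say of type $k$, has $F_i(s)=\varphi_s$ and was passed over. Thus $M_k$ operations of type $k$ were started at step $s$, all with $F_i(s)\ge\varphi_s$. Applying (4) and (R) to these $M_k+1$ candidates gives

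$$\varphi_s-\varphi_{s-1}\le \frac{m_k}{M_k+1}.$$

There are $w_k(I)$ operations of type $k$, so that type accounts for at most $w_k(I)/M_k$ such steps. Consequently

$$\varphi_T\le\sum_k\frac{w_k(I)\,m_k}{M_k(M_k+1)}<\sum_k\frac{w_k(I)}{W m_k}=1.$$

Since $F_i(T)=1$ for every $i$, no operation remains. □

The TCS problem minimizes $\sum_k a_km_k$, where the $a_k$ are positive FU costs and every type is used. Let $z_{IP}$ be its optimum. Let $z_{LP}$ be the minimum over real $m_k\ge1$ for which $P_F(\mathcal Q_m)$ is nonempty.

*Corollary 2:* For uni-cycle operations and positive delays, a schedule of FU cost at most $(\sqrt{KT}+1)z_{LP}$ can be found in time polynomial in the input size and $T$. If $K=1$, $a_1=1$ and $T=L^2$, the schedule uses at most $L\lceil z_{LP}\rceil$ units, and the largest possible value of $z_{IP}/\lceil z_{LP}\rceil$ is exactly $L$.

*Proof:* The upper bounds follow from Theorem 3. For $L\ge2$, Proposition 1(i) with $K=1$ and $R=L$ gives $z_{LP}=m$ and $z_{IP}=Lm$. The case $L=1$ is trivial. □

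The supremum remains $L$ when all delays equal 1. In the example, replace the arcs between consecutive groups by one chain of $L-1$ new operations. Spreading these uniformly adds at most 1 to the fractional use of FUs. The ratio is then at least $Lm/(m+1)$.

## VI. Limits on Tightening the Formulation

Preprocessing and valid inequalities, such as those in [1, Section VII], may improve the LP bound on a given instance. We now show that they cannot be expected to improve the worst case.

For a regular graph $G$, let $\mu$ be the uniform measure on its vertices. Let $G(S,S')$ be the probability that a random directed edge goes from $S$ to $S'$.

*Small-Set Expansion Hypothesis* [18], [19]: For every $\eta>0$ there is $\beta>0$ for which it is NP-hard to distinguish the following cases.

- YES: some set $S$ with $\mu(S)=\beta$ has $G(S,S)\ge(1-\eta)\beta$.
- NO: every set $S$ with $\mu(S)=\beta$ has $G(S,S)\le\eta\beta$.

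*Theorem 4:* Consider TCS with one type, uni-cycle operations, and all delays equal to 1.

(a) With $T$ part of the input, it is NP-hard to approximate the optimum within any constant factor.

(b) Assume the Small-Set Expansion Hypothesis. For every integer $L\ge2$ and every $\xi>0$, it is NP-hard to approximate the optimum within $L-\xi$ when $T=L^2$.

Both parts are proved by gap reductions, so they also apply to algorithms that only compute a lower bound. Under the hypothesis and P $\ne$ NP, the bound $\lceil z_{LP}\rceil$ of Corollary 2 therefore has the best worst-case ratio of any polynomial-time lower bound, at every square $T$.

### A. Staged Graphs

*Definition 2:* A *staged graph* has vertex groups $H_1,\dots,H_h$, and its arcs go from earlier to later groups. The vertices have positive rational weights $\pi$, which sum to 1 in each group.

A *labeling* maps the vertices to $\{0,\dots,L-1\}$ and does not decrease along arcs. Its *peak* is the largest weight that receives one label within one group.

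An *interval labeling* gives each vertex integers $0\le\mathrm{lo}(u)\le\mathrm{hi}(u)\le L-1$, with $\mathrm{hi}(u)\le\mathrm{lo}(v)$ for every arc $(u,v)$. A vertex $u$ is *pinned at $j$* if $\mathrm{lo}(u)=\mathrm{hi}(u)=j$.

*Lemma 3:* Fix $L\ge2$ and $\delta>0$. From a staged graph one can construct in polynomial time an integer $\Lambda$ and an instance as in Theorem 4, with $T=hL$, such that the following hold.

(i) A labeling of peak $p$ gives a schedule with at most $(p+\delta)\Lambda$ units.

(ii) Suppose that in every interval labeling some group has weight at least $p'$ pinned at a common value. Then every schedule uses at least $p'\Lambda$ units.

*Proof:* Represent $u\in H_g$ by $\lceil\Lambda\pi(u)\rceil$ operations, called its *twins*. Place a chain of $(g-1)L$ operations before all these twins, and a chain of $T-gL$ operations after them. For an arc from $u\in H_g$ to $v\in H_{g'}$, place a chain of $(g'-g)L-1$ operations after all twins of $u$ and before all twins of $v$.

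Let $n_0$ be the number of vertices plus the number of chain operations. It does not depend on $\Lambda$, so we may set $\Lambda=\lceil n_0/\delta\rceil$.

In any schedule, a twin from $H_g$ starts at step $(g-1)L+1+o$ for an offset $o\in\{0,\dots,L-1\}$. The least and greatest offsets of the twins of each vertex form an interval labeling. This proves (ii).

For (i), use the label of $u$ as the offset of all its twins. The chains fit because labels do not decrease along arcs. Each step then contains at most $p\Lambda+n_0$ operations. □

### B. Hardness of Every Constant Factor

We use the following form of [16, Theorem 1.1]; see also [17, Lemma 3.5]. For all integers $q,L\ge2$, it is NP-hard to distinguish two kinds of $qL$-uniform hypergraph:

- those with an $L$-coloring in which no color occurs more than $q+L-1$ times in any edge;
- those in which every $L$-coloring has a monochromatic edge.

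*Proof of Theorem 4(a):* Let the hypergraph have $n$ vertices. Make $nL$ *rounds*, each containing one group for every edge. The group of an edge has one copy of each of its vertices, with weight $1/(qL)$. Join consecutive copies of each vertex by an arc.

In the first case, the coloring gives a labeling of peak at most $(q+L-1)/(qL)$.

In the second case, take any interval labeling. Along the copies of one vertex, the sequence $\mathrm{lo},\mathrm{hi},\mathrm{lo},\mathrm{hi},\dots$ is nondecreasing. So it fails to be constant within at most $L-1$ rounds. Since $nL>n(L-1)$, there is a round in which each vertex has all its copies pinned at one value. These values form an $L$-coloring, which has a monochromatic edge. The group of that edge in that round is entirely pinned at a common value.

By Lemma 3, the resulting gap tends to $L$ as $q\to\infty$ and $\delta\to0$. Since $L$ is arbitrary, (a) follows. □

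### C. Hardness of the Exact Factor

*Lemma 4:* Assume the Small-Set Expansion Hypothesis, and fix $L\ge2$ and $0<\delta<1/4$. For staged graphs with $L$ groups, it is NP-hard to distinguish the following cases.

- YES: there is a labeling of peak at most $1/L+\delta$.
- NO: for every $g<L$ and every $U\subseteq H_g$ of weight at least $\delta$, the vertices of $H_{g+1}$ with no arc from $U$ have weight at most $\delta$.

The proof is in the Appendix. The conclusion is a weighted form of the hypothesis of Bazzi and Norouzi-Fard [8], which builds on work of Bansal and Khot [20]. Jansen and Ohnesorge [9] prove NP-hardness for the layered-graph property that their makespan reduction needs. We do not use their result, and we claim no priority for Lemma 4. Small-set expansion enters only through this lemma, so an unconditional version of it would make Theorem 4(b) unconditional.

*Proof of Theorem 4(b):* Take an interval labeling in the NO case. Put $p_0=0$. For $g\ge1$, let $p_g$ be the largest $j$ such that $\{u\in H_g\mid\mathrm{hi}(u)\ge j\}$ has weight at least $\delta$.

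Within $H_g$, all but weight $\delta$ has $\mathrm{lo}\ge p_{g-1}$, and less than weight $\delta$ has $\mathrm{hi}>p_g$. The first fact gives $p_g\ge p_{g-1}$.

The $L+1$ numbers $p_0,\dots,p_L$ lie in $\{0,\dots,L-1\}$, so $p_g=p_{g-1}$ for some $g$. In that group, weight at least $1-2\delta$ is pinned at $p_g$.

Lemma 3 gives $T=L^2$ and a gap of $(1-2\delta)/(1/L+2\delta)$. This tends to $L$ as $\delta\to0$. □

## VII. Summary and Conclusion

The two integrality theorems of [1] are special cases of one rounding theorem for the complete scheduling polytope. In Theorem 2, the price of keeping both kinds of constraints is a factor $2\sqrt{KT/\varepsilon}+\kappa+1$ in the FUs, and both nonconstant terms are necessary up to constant factors.

For TCS with one type, uni-cycle operations, positive delays and square $T$, the integrality gap is exactly $\sqrt T$. Under the Small-Set Expansion Hypothesis, this is also the threshold of polynomial-time approximation. We have not determined the best leading constant in Theorem 2, which lies between 1 and 2.

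## Appendix: Proof of Lemma 4

The construction uses symmetrized powers of a graph, as in [18], [19]. The soundness argument reveals coordinates one at a time, in the spirit of Eldan, Wigderson and Wu [21].

### A. Parameters

Let $G$ be an instance of the expansion problem on vertex set $V$. We may assume $\beta|V|\ge2$. In the NO case, for every $M\ge1$,

$$\mu(S)\le M\beta\quad\Longrightarrow\quad G(S,S)\le2M^2\eta\beta.\tag{5}$$

To see this, enlarge $S$ to measure $\beta$ if it is smaller. Otherwise pass to a random subset of measure $\beta$, which retains each edge inside $S$ with probability at least $1/(2M^2)$. Taking $S=V$ shows that NO instances exist only if $\beta\le2\eta$. So we may assume that $\beta$ is small when $\eta$ is small.

Let $\nu$ be a positive rational distribution on the *marks* $\{1,\dots,L-1\}$, with least probability $\nu_{\min}$. Put $\Omega=V\times\{1,\dots,L-1\}$ and $\omega=\mu\times\nu$. Let $P$ be the Markov operator on $\Omega$ that moves the vertex along a random edge and keeps the mark. It preserves $\omega$.

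For an integer $C$, put

$$\Delta=\Big\lceil \frac{\ln L}{C\beta}\Big\rceil,\qquad R_g=(C+g)\Delta\quad(1\le g\le L).$$

Given $S$ with $\mu(S)=\beta$ and a tuple $X$ of points of $\Omega$, let $f(X)$ be the largest mark of a point located in $S$. Put $f(X)=0$ if there is no such point. For $X\sim\omega^{R_g}$,

$$\Pr[f(X)\le j]=\big(1-\beta\,\nu(\text{mark}>j)\big)^{R_g}.$$

Choose $\nu(\text{mark}>j)$ close to $\ln(L/(j+1))/\ln L$, and choose $C$ large. For all sufficiently small $\beta$, the displayed probability is then close to $(j+1)/L$. We may thus fix $\nu$ and $C$ so that each value of $f$ has probability at most $1/L+\delta/2$, for every $g$.

There is a constant $A\ge1$, depending only on $L$ and $\delta$, such that

$$\beta R_g\le A,\qquad R_g/\Delta\le A,\qquad 1/\Delta\le A\beta.$$

Define

$$\alpha=\frac\delta2,\qquad Z^*=\frac{4e^{2A}\ln(1/\alpha)}{\alpha},\qquad \gamma=\frac\alpha2e^{-Z^*},\qquad M=\frac{60AZ^*}{\nu_{\min}}.$$

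Choose an integer $D$ with $(1-\gamma)^D\le\alpha$. None of these constants depends on $\eta$. Finally, choose $\eta$ so small that $\beta$ is as small as required above and

$$6AM^2\eta\le\alpha/4,\qquad LD^LA\eta\le\delta/2.$$

### B. Coupling Consecutive Groups

Fix $g<L$ and write $R=R_g$. Draw $X\sim\omega^R$. Form $Y'$ by moving each point of $X$ independently according to $P$, and then appending $\Delta$ independent points drawn from $\omega$. Let $Y$ be a uniformly random permutation of $Y'$. Then $Y\sim\omega^{R_{g+1}}$.

In the YES case, $f(X)>f(Y)$ can occur only if some point leaves $S$. Therefore

$$\Pr[f(X)>f(Y)]\le R\beta\eta\le A\eta.\tag{6}$$

*Claim 1:* In the NO case, let $u:\Omega^R\to[0,1]$ have mean at least $\alpha$. Then the set $U'=\{Y\mid \mathbb E[u(X)\mid Y]<\gamma\}$ has measure less than $\alpha$.

*Proof:* Suppose its measure is at least $\alpha$. The set $U'$ is invariant under permutations of coordinates. Put

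$$B_t=\Pr[Y'\in U'\mid X_1,\dots,X_t],\qquad Z_t=\ln(1/B_t).$$

Then $Z_0\le\ln(1/\alpha)\le Z^*$.

Fix $X_1,\dots,X_t$ with $t<R$ and $Z_t\le Z^*$. The remaining $R+\Delta-t$ coordinates of $Y'$ are independent with law $\omega$. After conditioning further on $Y'\in U'$, they are exchangeable, and their joint density is at most $1/B_t$.

Let $\phi$ be their common marginal density with respect to $\omega$. Relative entropy is superadditive with respect to a product measure, so $\mathbb E_\omega[\phi\ln\phi]\le Z_t/\Delta$. Moreover,

$$B_{t+1}/B_t=\psi(X_{t+1}),\qquad\text{where }\psi=P\phi\text{ and }\mathbb E_\omega\psi=1.$$

The function $\chi(a)=a\ln a-a+1$ is convex and nonnegative. Hence

$$\mathbb E_\omega\chi(\psi)\le\mathbb E_\omega\chi(\phi)\le Z_t/\Delta.\tag{7}$$

Put $J=\{\psi<1/2\}$ and $J'=\{\phi<3/4\}$. Since $\chi>1/30$ on $[0,3/4]$, inequality (7) shows that each of these sets has measure at most $30AZ^*\beta$. The union of their projections to $V$ therefore has measure at most $M\beta$. Every point of $J$ moves into $J'$ with probability at least $1/3$. By (5),

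$$\omega(J)\le6M^2\eta\beta.\tag{8}$$

For $a\ge1/2$ we have $a-1-\ln a\le2\chi(a)$. Indeed, both sides and their first derivatives vanish at 1, and $a^{-2}\le2/a$. Also $\mathbb E_\omega[(1-\psi)\mathbf 1_{\Omega\setminus J}]\le0$, since $\psi$ has mean 1. Together with (7), these facts give

$$\mathbb E_\omega[-\ln\psi\cdot\mathbf 1_{\Omega\setminus J}]\le2Z_t/\Delta.\tag{9}$$

Let $\tilde Z_t$ follow $Z_t$ until one of two events stops it. If $X_{t+1}\in J$, set it permanently to 0. If instead it exceeds $Z^*$, freeze it at its current value. By (9),

$$\mathbb E\tilde Z_{t+1}\le(1+2/\Delta)\,\mathbb E\tilde Z_t,\qquad\text{so}\qquad \mathbb E\tilde Z_R\le e^{2A}\ln(1/\alpha).$$

By Markov's inequality, freezing has probability at most $\alpha/4$. By (8), being set to 0 has probability at most $6AM^2\eta\le\alpha/4$. Thus $B_R\ge e^{-Z^*}$ with probability at least $1-\alpha/2$, and

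$$\mathbb E[u(X)\mathbf 1_{Y\in U'}]=\mathbb E[u(X)B_R]\ge(\alpha/2)e^{-Z^*}=\gamma.$$

By the definition of $U'$, the left side is less than $\gamma$. This is a contradiction. □

### C. The Staged Graph

The vertices of $H_1$ are the tuples in $\Omega^{R_1}$, weighted by $\omega^{R_1}$. Each is its own *root*.

A vertex of $H_{g+1}$ consists of a root $Y$ and a list of $D$ *children* in $H_g$, and it receives an arc from each child. Its weight is its probability in the following experiment. First draw $Y\sim\omega^{R_{g+1}}$. Then, independently for each child, draw $X$ from the coupling conditional on $Y$, and draw a vertex of $H_g$ conditional on its root being $X$.

Outcomes of probability zero are omitted. Since $L$, $D$ and the $R_g$ are constants, the construction takes polynomial time.

In the YES case, label each vertex by the maximum of $f$ over all roots in its tree of descendants, including its own root. This is a labeling. The tree has at most $LD^L$ parent–child pairs, and the roots of each pair are distributed as in the coupling. By (6), the label differs from the value of $f$ at the root with probability at most $LD^LA\eta\le\delta/2$. So the peak is at most $1/L+\delta$.

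In the NO case, let $U\subseteq H_g$ have weight at least $\delta$. Let $u(X)$ be the conditional weight of $U$ among the vertices with root $X$. By Claim 1, for all roots $Y$ outside a set of measure less than $\alpha$, each child lies in $U$ with probability at least $\gamma$. The vertices with no child in $U$ therefore have weight at most $\alpha+(1-\gamma)^D\le\delta$. □
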